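\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\def\E{\mathbb{E}}
\def\N{\mathbb{N}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\Pc{\mathcal{P}}
\def\Xc{\mathcal{X}}
\newcommand{\mud}{\mu_{\operatorname{d}}}

\title{A One-Dimensional Approach for the Convergence\\ of the Wasserstein-1 Euler Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short and elementary proof of the theorem of Malik and Huang that the forward Euler scheme behind Wasserstein generative adversarial networks (WGANs) converges along a sequence of step sizes. We record the entire trajectory of a particle in the digits of one real number, so that each step size is represented by one monotone function on $(0,1)$. A subsequence of these functions converges almost everywhere, and dominated convergence finishes the proof. Neither Prokhorov's theorem nor an Arzel\`a--Ascoli theorem is invoked, and the Wasserstein-1 distance enters only through its definition. The same argument shows that the limit is 1-Lipschitz and that the convergence is locally uniform in time.
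\end{abstract}

\section{Introduction}
Recently, \citet{Malik24} interpreted Wasserstein generative adversarial networks (WGANs) \citep{Arjovsky17} as a time discretization of a distribution-dependent ordinary differential equation (ODE). In this ODE, every particle descends a Kantorovich potential from the current distribution to the data distribution. Their main theorem \citep[Theorem 4.1]{Malik24} states that, along some sequence of step sizes, the forward Euler scheme converges in the Wasserstein-1 distance to a continuous curve of measures.

The question behind the present paper is: how little does one need in order to prove this theorem?

The difficulty is to produce a limit. The velocity field is bounded, but it is in general discontinuous, so the usual comparison between two step sizes is unavailable. Boundedness alone does not give a convergent subsequence of random variables either. The original proof, which is the only one we know, therefore works with their laws. It combines a tightness criterion, the characterization of compact sets in the Wasserstein space, and a refined Arzel\`a--Ascoli theorem for discontinuous curves \citep[Remark 5.1.5, Propositions 7.1.5 and 3.3.1]{Ambrosio08}.

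We avoid these three results by \emph{sorting the trajectories}. Proposition~\ref{prop:code} assigns to each 1-Lipschitz path a real number, its code, from which the path can be recovered continuously. Arranging the Euler trajectories in increasing order of their codes turns the whole scheme, for all times at once, into one nondecreasing function on $(0,1)$. The leading digit of the code is the initial distance from the origin, rounded up. As this digit does not depend on the step size, all the monotone functions lie below one integrable function. This single bound provides both a convergent subsequence and the passage to the limit, and Theorem~\ref{thm:main} follows.

Several ingredients have a history. The observation that only the bound on the speed matters is due to \citet[Remark 4.1]{Malik24}. Our code is a variant of the digit construction behind the Alexandroff--Hausdorff theorem, by which every compact metric space is a continuous image of the Cantor set; see \citet{Schoenfeld74} for one proof of that theorem. Coupling through quantile functions is the one-dimensional case of the representation of \citet{Skorokhod56}, and transferring such representations from the line to other spaces by continuous surjections is an idea found in \citet{Bogachev02}. In a similar spirit, \citet{Chin19} uses binary digits to simplify the proofs of the Kolmogorov and Prokhorov theorems. As for Euler schemes for measures, \citet{Piccoli17} and \citet{Camilli19} obtain subsequential limits for compactly supported data by the Arzel\`a--Ascoli method, while \citet{Cavagnari25} study the laws of polygonal Euler trajectories under dissipativity conditions. What we add is a direct proof of the theorem of Malik and Huang, through a code chosen so that no general theory of convergence of measures is required.

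We proceed as follows. Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:PF} recalls the ODE and introduces the code. Section~\ref{sec:disc} states the convergence theorem and compares the two proofs. Section~\ref{sec:lim} explains what is not proved here, and Section~\ref{sec:concl} sums up. Appendix~\ref{app} contains the complete proof.

\section{Mathematical Preliminaries}\label{sec:prelim}
Throughout, $\mathcal L^d$ denotes Lebesgue measure on $\R^d$, $\mu^Y$ the law of a random variable $Y$, and $\Pc_1(\R^d)$ the probability measures on $\R^d$ with a finite first moment. The Wasserstein-1 distance between $\mu,\nu\in\Pc_1(\R^d)$ is
\begin{equation}\label{W1}
W_1(\mu,\nu):=\inf\big\{\E|Y-Z| : \mu^Y=\mu,\ \mu^Z=\nu\big\},
\end{equation}
where the pair $(Y,Z)$ may be defined on any probability space.

\begin{definition}\label{def:KP}
A Kantorovich potential $\varphi_\mu^\nu$ is any maximizer of $\int\varphi\,d(\mu-\nu)$ among $1$-Lipschitz functions $\varphi:\R^d\to\R$.
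\end{definition}

\begin{remark}\label{rem:speed}
By Rademacher's theorem, a $1$-Lipschitz function on $\R^d$ is differentiable $\mathcal L^d$-a.e., and its gradient has norm at most $1$. We use no other property of $\varphi_\mu^\nu$.
\end{remark}

\begin{definition}\label{def:quantile}
The quantile function of a real random variable $\xi$ is
\[
q_\xi(u):=\min\{z\in\R:\P(\xi\le z)\ge u\},\qquad u\in(0,1).
\]
\end{definition}

\begin{remark}\label{rem:quantile}
We regard functions on $(0,1)$ as random variables under Lebesgue measure. The equivalence $q_\xi(u)\le z\iff u\le\P(\xi\le z)$ shows that $q_\xi$ is nondecreasing, that it has the same law as $\xi$, and that $q_\xi\le q_\eta$ whenever $\xi\le\eta$ a.s.
\end{remark}

\section{Problem Formulation}\label{sec:PF}
Given a data distribution $\mud\in\Pc_1(\R^d)$, \citet{Malik24} propose to minimize $W_1(\cdot,\mud)$ by following the ODE
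\begin{equation}\label{ODE}
dY_t=-\nabla\varphi_{\mu^{Y_t}}^{\mud}(Y_t)\,dt,\qquad \mu^{Y_0}=\mu_0\in\Pc_1(\R^d).
\end{equation}
By Remark~\ref{rem:speed}, particles move with speed at most $1$. The relevant set of paths is thus
\[
\Xc:=\big\{x=(x^1,\dots,x^d):[0,\infty)\to\R^d \ \big|\ |x(t)-x(s)|\le|t-s|\ \ \forall s,t\ge0\big\}.
\]
Such a path is determined by the answers to countably many questions of the form ``is $x^i(r)>a$?'' We write the answers as digits in base $3$.

\begin{definition}\label{def:code}
Enumerate $\{1,\dots,d\}\times(\Q\cap[0,\infty))\times\Q$ as $\{(i_j,r_j,a_j)\}_{j\ge1}$. The code of $x\in\Xc$ is
\[
c(x):=\sum_{j=0}^\infty 3^{-j}b_j(x),\qquad\text{where}\quad b_0(x):=\big\lceil|x(0)|\big\rceil,\quad b_j(x):=\mathbf 1_{\{x^{i_j}(r_j)>a_j\}}\ \ (j\ge1).
\]
We denote by $F\subseteq[0,\infty)$ the closure of $c(\Xc)$.
\end{definition}

The terms with $j\ge1$ add up to at most $1/2$, so
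\begin{equation}\label{size}
|x(0)|\le c(x)\le|x(0)|+2.
\end{equation}
Our first result says that the code can be read back continuously.

\begin{proposition}\label{prop:code}
There are continuous maps $G_t:F\to\R^d$, $t\ge0$, such that for all $x\in\Xc$, $z\in F$, and $s,t\ge0$,
\begin{equation}\label{G}
G_t(c(x))=x(t),\qquad |G_t(z)|\le z+t,\qquad |G_t(z)-G_s(z)|\le|t-s|.
\end{equation}
\end{proposition}

Appendix~\ref{app:code} gives the proof. In the language of generative modeling, $G_t$ is a fixed generator with a one-dimensional latent space. It produces every random 1-Lipschitz path, and only the prior has to be changed.

\section{A Discretization of ODE \eqref{ODE} and Its Convergence}\label{sec:disc}
Let $Y_0$ have law $\mu_0\in\Pc_1(\R^d)$. For a step size $\epsilon>0$, the forward Euler scheme for \eqref{ODE} is
\begin{equation}\label{Euler}
Y_{0,\epsilon}:=Y_0,\qquad Y_{n,\epsilon}:=Y_{n-1,\epsilon}-\epsilon\nabla\varphi_{\mu^{Y_{n-1,\epsilon}}}^{\mud}(Y_{n-1,\epsilon}),\quad n\in\N,
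\end{equation}
with an arbitrary choice of Kantorovich potential at each step. The associated piecewise constant curve of measures is
\begin{equation}\label{curve}
\mu_\epsilon(t):=\mu^{Y_{\lfloor t/\epsilon\rfloor,\epsilon}},\qquad t\ge0.
\end{equation}
The next statement contains \citet[Theorem 4.1]{Malik24}, under the same hypotheses. We prove it in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose that $\mu_\epsilon(t)\ll\mathcal L^d$ for all $\epsilon>0$ and $t\ge0$. Given any sequence of step sizes tending to $0$, one can find a subsequence $\{\epsilon_k\}_{k\in\N}$ and a curve $\mu^*:[0,\infty)\to\Pc_1(\R^d)$ with
\[
\lim_{k\to\infty}W_1(\mu_{\epsilon_k}(t),\mu^*(t))=0\quad\text{and}\quad W_1(\mu^*(s),\mu^*(t))\le|t-s|\qquad\forall s,t\ge0.
\]
In particular, $\mu^*$ is uniformly continuous on $[0,\infty)$.
\end{theorem}

The limit is easy to describe. Let $q_k$ be the quantile function of the code of the Euler polygon with step size $\epsilon_k$. Along a subsequence, these monotone functions converge a.e.\ to some $q$, and $\mu^*(t)$ is the law of $G_t(q)$.

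\begin{remark}\label{rem:robust}
Absolute continuity serves only to make the gradients in \eqref{Euler} defined a.s. The proof applies to any random variables with $Y_{0,\epsilon}=Y_0$ and $|Y_{n,\epsilon}-Y_{n-1,\epsilon}|\le\epsilon$ a.s. It therefore also covers \citet[Remark 4.1]{Malik24}, where arbitrary $1$-Lipschitz functions replace the potentials.
\end{remark}

\subsection{A Comparison: Sorting and Compactness in $\Pc_1(\R^d)$}
On each interval $[0,T]$, the original proof verifies three properties of \eqref{curve}: tightness, uniform integrability of first moments, and asymptotic equicontinuity. The first two yield precompactness in $\Pc_1(\R^d)$, by a criterion that rests on Prokhorov's theorem and on the relation between weak and $W_1$ convergence. The refined Arzel\`a--Ascoli theorem then gives a limit on $[0,T]$, and a further extraction lets $T\to\infty$.

In our proof, the inequality \eqref{size} takes the place of tightness and uniform integrability. There is no horizon $T$, since one code describes a path for all times. A subsequence is selected only once, for real monotone functions, and the few lines that justify this are included in Appendix~\ref{app:Helly}. Of the Arzel\`a--Ascoli argument, only the elementary passage from rational to real times remains. Finally, all the random variables are realized on $(0,1)$, so both conclusions of the theorem are read off from \eqref{W1}. We do not need duality, completeness, or even the triangle inequality for $W_1$. Once the scheme is defined, the one limit theorem we quote is dominated convergence.

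\section{Limitations}\label{sec:lim}
Like the original result, Theorem~\ref{thm:main} concerns subsequences. We do not show that $\mu^*$ is unique, that it solves \eqref{ODE}, or that it approaches $\mud$ as $t\to\infty$. The bound on the speed cannot settle these questions. In the setting of Remark~\ref{rem:robust}, for instance, a constant unit velocity $v$ for rational $\epsilon$ and $-v$ for irrational $\epsilon$ gives two different limits.

We also make no use of \citet[Proposition 3.1]{Malik24}, which motivates \eqref{ODE} by identifying $\varphi_\mu^{\mud}$ as a linear functional derivative of $W_1(\cdot,\mud)$. That identification requires a restriction on $\mu$. At $\mu=\mud$, Kantorovich--Rubinstein duality shows that the derivative in the direction $\nu-\mud$ is $W_1(\nu,\mud)$. If this were equal to $\int\varphi\,d(\nu-\mud)$ for all $\nu$, then taking $\nu=\delta_y$ and integrating in $y$ against $\mud$ would give $\iint|y-y'|\,d\mud(y)\,d\mud(y')=0$, so $\mud$ would be a point mass. The scheme \eqref{Euler} and its convergence are unaffected.

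\section{Conclusion}\label{sec:concl}
When its trajectories are coded by real numbers and sorted, the Wasserstein-1 Euler scheme becomes a family of monotone functions with a common integrable bound. Its subsequential convergence, in every dimension and at all times, then follows from dominated convergence on the unit interval.

\section{Impact Statement}
This work simplifies the proof of a known theorem. It introduces no new algorithm or dataset, and we foresee no direct societal effect.

\appendix
\section{Theoretical Results}\label{app}

\subsection{Proof of Proposition~\ref{prop:code}}\label{app:code}
\begin{proof}
Let $z\in F$, and take $x_k\in\Xc$ with $c(x_k)\to z$. We claim that $x_k(t)$ converges for every $t\ge0$. If the digits of two paths first differ at index $j\ge0$, their codes differ by at least
\[
3^{-j}-\sum_{l>j}3^{-l}=\tfrac12\,3^{-j}.
\]
Hence each digit $b_j(x_k)$ is eventually constant in $k$. Fix a coordinate $i$ and a rational $r\ge0$. The digit $b_0$ shows that $\{x_k^i(r)\}_k$ is bounded. The other digits show that no rational number lies strictly between its lower and upper limits, so it converges. For any $t\ge0$, we now have $\limsup_{k,l\to\infty}|x_k(t)-x_l(t)|\le2|t-r|$ for all rational $r\ge0$, which proves the claim.

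Set $G_t(z):=\lim_k x_k(t)$. Interleaving two sequences whose codes tend to $z$ shows that this is well defined. Constant sequences give $G_t(c(x))=x(t)$. The two inequalities in \eqref{G} are the limits of $|x_k(t)|\le c(x_k)+t$ and $|x_k(t)-x_k(s)|\le|t-s|$.

For continuity, let $z_k\to z$ in $F$, and choose $x_k\in\Xc$ with $|c(x_k)-z_k|+|x_k(t)-G_t(z_k)|<1/k$. Then $c(x_k)\to z$, so $x_k(t)\to G_t(z)$, and therefore $G_t(z_k)\to G_t(z)$.
\end{proof}

\subsection{A Selection Result for Monotone Functions}\label{app:Helly}
We recall Helly's classical selection principle, together with its standard proof.

\begin{proposition}\label{prop:Helly}
A pointwise bounded sequence of nondecreasing functions $q_k:(0,1)\to\R$ has a subsequence that converges a.e.
\end{proposition}

\begin{proof}
Pass to a diagonal subsequence that converges at every rational point. The function $q:=\limsup_k q_k$ is nondecreasing, hence continuous outside a countable set. For rational $r<u$, we have $q(r)\le\liminf_k q_k(u)\le q(u)$. If $q$ is continuous at $u$, letting $r\uparrow u$ gives $q_k(u)\to q(u)$.
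\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $\epsilon_k\to0^+$, and let $X_k$ be the random path that interpolates linearly between the values $X_k(n\epsilon_k):=Y_{n,\epsilon_k}$, $n\ge0$. By absolute continuity and Remark~\ref{rem:speed}, every step has length at most $\epsilon_k$ a.s., so $X_k\in\Xc$ a.s. Each digit of $X_k$ is a random variable, and hence so is $c(X_k)$.

Let $q_k$ and $h$ be the quantile functions of $c(X_k)$ and $|Y_0|+2$, respectively. By \eqref{size} and Remark~\ref{rem:quantile},
\[
0\le q_k\le h,\qquad \int_0^1h\,du=\E|Y_0|+2<\infty,\qquad q_k\in F\ \text{ a.e.}
\]
By Proposition~\ref{prop:Helly}, we may pass to a subsequence along which $q_k\to q$ a.e. Then $q\le h$ a.e., and $q\in F$ a.e.\ because $F$ is closed.

Define $\mu^*(t)$ to be the law of $G_t(q)$. By \eqref{G}, we have $|G_t(q)|\le h+t$, so $\mu^*(t)\in\Pc_1(\R^d)$, and
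\[
W_1(\mu^*(s),\mu^*(t))\le\int_0^1|G_s(q)-G_t(q)|\,du\le|t-s|.
\]
Now fix $t\ge0$ and put $t_k:=\epsilon_k\lfloor t/\epsilon_k\rfloor$. The measure $\mu_{\epsilon_k}(t)$ is the law of $X_k(t_k)=G_{t_k}(c(X_k))$, and thus of $G_{t_k}(q_k)$. Consequently,
\begin{equation}\label{final}
W_1(\mu_{\epsilon_k}(t),\mu^*(t))\le\int_0^1|G_{t_k}(q_k)-G_t(q)|\,du\le\epsilon_k+\int_0^1|G_t(q_k)-G_t(q)|\,du.
\end{equation}
The last integrand is at most $2(h+t)$, and it tends to $0$ a.e.\ since $G_t$ is continuous. By dominated convergence, the right-hand side tends to $0$.
\end{proof}

\begin{remark}
The convergence is uniform on every $[0,T]$. Indeed, by \eqref{G}, the last integral in \eqref{final} is a $2$-Lipschitz function of $t$. Its supremum over $[0,T]$ thus exceeds its maximum over a finite $\delta$-net by at most $2\delta$, and this maximum tends to $0$ for each $\delta>0$.
\end{remark}

\end{document}
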